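# GENERATING WITHOUT SOLVING: RECASTING MULTISCALE SAMPLERS AS ONE LOCAL COARSE-TO-FINE PASS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A generator of physical fields should match a distribution, satisfy a PDE, and avoid solving that PDE at inference. For elliptic equations the last demand seems unreasonable, because the solution at one point depends on the coefficient everywhere. We show that generation can avoid this dependence. Consider any computation that turns independent pixel noise on an $n^d$ grid into a field by $T$ rounds of $b$-bit local updates on a multiresolution pyramid. Finite-precision U-Net samplers and multigrid solvers are examples. We prove that one coarse-to-fine pass with constant-size kernels reproduces its law to total variation $\varepsilon$, with each pixel depending on $O((bT^{d+1}+\log(n/\varepsilon))\log n)$ random bits. Every sample is a possible output of the original computation, so its physical guarantees are inherited on every seed. For finite-volume Darcy flow in fixed dimension $d\ge2$, with independent permeabilities of bounded contrast and bounded density, this gives an exponential separation at residual $n^{-2d}$. Coefficient–solution pairs can be generated from $\mathrm{polylog}\,n$ bits per pixel, whereas completing a given permeability requires reading $\Omega(n^d)$ of its entries for some pixel. The local rules are look-up tables, of quasi-polynomial size in this application. The separation concerns the information used at inference and does not bound training cost polynomially.

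## 1 INTRODUCTION

The direct way to sample a random PDE solution is to draw a coefficient and solve the equation. Physics-constrained generative models aim to produce the pair without the solve (Bastek et al., 2025; Baldan et al., 2026). This raises a basic question: is generating consistent pairs really easier than solving, or must a consistent generator contain a solver?

Physics-Aligned Finite Maps (PAFM; Anonymous, 2026) make the question concrete. PAFM learns transitions between physically completed states, ordered from coarse to fine. On Darcy flow, each transition changes the permeability, and a learned recovery network then repairs the pressure. Its Appendix I.2 shows that a small permeability patch affects the pressure across the domain, and the recovery network is given a global receptive field for that reason. Its Appendix F considers one terminal solve as the alternative. Both designs collect information from the entire coefficient field, and only the explicit solve guarantees feasibility.

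We prove that accurate completion must collect this information and that generation need not. A generator is free to choose its fine-scale updates, so it can restrict itself to updates that the coarser scales cannot detect. Nothing then needs global repair. The difficulty is to show that these restricted updates still produce the right distribution. Neighboring patches interact along their whole interface, so the conditional law of the details given the coarse variables need not be local.

We avoid sampling that conditional law from scratch. Each block starts from a small fixed library of patches and is redrawn once, subject to leaving all coarser activations unchanged. The block can affect those activations in only a limited number of ways, which makes one sweep sufficient. The argument needs no mixing, smoothness or weak-disorder assumption.

There are three contributions. **(I)** Every finite-precision multiscale network driven by independent noise has a one-pass coarse-to-fine generator with polynomially related width and unrestricted local rules. It has nearly the same law and keeps every sample-wise guarantee (Theorem 1). **(II)** Conditioning on observations gathered at the coarsest node changes only the generator's first draw. **(III)** For Darcy flow with independent permeabilities of bounded contrast and density, at residual $n^{-2d}$, generation needs polylogarithmically many bits per pixel, while completion needs a constant fraction of the field (Theorems 2 and 3).

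## 2 RELATED WORK

**Physical constraints in generators.** Residual penalties encourage feasibility during training (Bastek et al., 2025; Baldan et al., 2026). PCFM enforces it by online correction (Utkarsh et al., 2025). PAFM distills the correction and obtains approximate feasibility. We take from PAFM the idea of a coarse-to-fine sequence in which every state is a complete feasible field.

**Sampling versus computing.** Pairs $(x,\mathrm{parity}(x))$ can be sampled more locally than parity can be computed. Viola (2012) developed such examples into a complexity theory of distributions, whose measure of locality we use. Local access to random objects is known for sums and related recursive structures (Goldreich et al., 2010; Biswas et al., 2020), and for spin systems under correlation-decay conditions (Anand & Jerrum, 2022; see also arXiv:2612.31093). Darcy pressure has long-range dependence, and a recursion that records whole interfaces pays order $n^{d-1}$. Theorem 1 removes that interface cost. On the solving side, Lu & Otto (2021) determine how accurately a random elliptic problem can be solved from the coefficients in a box. Our lower bound allows adaptively chosen entries anywhere.

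**Coarse-to-fine models.** Wavelet conditional models use local conditional laws between scales (Guth et al., 2022; Kadkhodaie et al., 2023). Such locality is not automatic, since prescribed coarse variables can produce nonlocal laws (van Enter et al., 1993). We construct latent variables for which it holds. Mei (2024) shows that U-Nets can denoise tree-structured generative models. Our result runs the other way, from a U-Net sampler to a hierarchical generative model.

**Sources of the technique.** Replacing a random source by a short random list is the idea behind soft covering (Wyner, 1975) and Newman's theorem (1991). Doing so recursively resembles the generator of Impagliazzo et al. (1994). Here we must also restore the full law of the source, locally and with overlapping interactions. Our description of inputs sharing a history adapts the rectangle property of communication protocols. The resulting procedure resembles example-based texture synthesis (Wei & Levoy, 2000). For Darcy flow we use the preconditioner of Bramble et al. (1990).

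## 3 METHOD

### 3.1 OVERVIEW

We define a class of samplers with arbitrary feedback between scales, and a class of generators with none. We then convert the first into the second. Throughout, $n=2^J\ge2$, logarithms have base two, and positive constants $c,C$ depend only on the dimension $d$.

### 3.2 MULTISCALE NETWORKS AND COARSE-TO-FINE GENERATORS

The pixels are $V=\{0,\dots,n-1\}^d$. A *node* of level $j$ is a dyadic cube of side $2^j$. The *root* is the single node of level $J$. Two nodes are neighbors if they are parent and child, or if they have the same level and their indices differ by at most one in every coordinate.

**Multiscale networks.** A network $\mathcal N$ with $T\ge1$ rounds and $b$ bits keeps a $b$-bit state at every node. Initially pixel $v$ holds an input $x_v$, and all other nodes hold zero. The inputs are independent, with arbitrary laws whose product is $\mu$. In each round, every node computes its new state from its own and its neighbors' previous states. The rule is arbitrary and may depend on the node and the round. The output $\mathcal N(x)$ consists of the final pixel states.

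Convolution, pooling, upsampling, skip connections and global sums all fit this definition. Global sums cover normalization layers and linear attention. A sampler built from these operations has $T$ and $b$ polynomial in its number of steps, layers and channels, its kernel size, its word length and $\log n$.

**Coarse-to-fine generators.** Fix a power of two $R\le n$. A *block* of level $j$ is a dyadic cube of side $R2^j$, where $0\le j\le H=\log(n/R)$. The distance between blocks of one level is the maximum distance between their indices.

A generator of width $s$ and radius $\rho$ gives each block an independent seed of $s$ fair bits and a state of $s$ bits.

- The state of the top block is a function of its seed.
- The state of a level-$(j-1)$ block is a function of the states and seeds of the level-$j$ blocks within distance $\rho$ of its parent.
- The output at a pixel is a function of the state of its level-0 block.

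Information never moves to a coarser level. Since distances halve from one level to the next, a pixel depends only on blocks within distance $2\rho$ of its ancestors. It therefore depends on at most
$$(H+1)(4\rho+1)^d s \tag{1}$$
seed bits. For constant $\rho$, it can be evaluated on its own by $O(\log n)$ local rules.

### 3.3 PATCH LIBRARIES

Given $\mathcal N$ and $\varepsilon\in(0,1)$, let $R$ be the least power of two that is at least $\max(T,2)$, capped at $n$. Set
$$m=b(T+1)(3R)^d,\qquad s_0=m+\lceil2\log(n^d/\varepsilon)\rceil,\qquad M=2^{s_0}. \tag{2}$$

We assign to each block $Q$ a law $\nu_Q$ on input patches $x_Q$, working upward. At level 0, $\nu_Q$ is the true input law. At higher levels, let
$$\widetilde\nu_Q=\bigotimes_{Q'\text{ child of }Q}\nu_{Q'}. \tag{3}$$
Then $\nu_Q$ is the empirical law of $M$ independent draws from $\widetilde\nu_Q$. These draws form the *library* of $Q$. They are made independently for different blocks, once, and are then fixed.

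However large $Q$ is, a patch in the support of $\nu_Q$ has an index of $s_0$ bits. Write $\mu_j=\bigotimes_Q\nu_Q$ for the product over level $j$. Thus $\mu_0=\mu$.

### 3.4 REFINEMENT THAT PRESERVES COARSE HISTORIES

The *history* $h^j(x)$ lists the states of all level-$j$ nodes at times $0,\dots,T$ when the network runs on $x$.

Begin with $x^H\sim\mu_H$. To pass from $x^j$ to $x^{j-1}$, color the level-$j$ blocks by their indices modulo 3, and visit the $3^d$ colors in order. At each block $Q$, apply the update
$$P_Q:\quad\text{redraw }x_Q\text{ from }\widetilde\nu_Q,\text{ conditioned on }h^j(x)\text{ remaining unchanged}. \tag{4}$$
The other patches keep their current values. The conditioning event has positive probability because it contains the current patch.

Each $\mathcal N(x^j)$ is a complete field with all the guarantees of the original network. These fields are never computed in full. The generator stores only patch indices and two levels of history.

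### 3.5 GUARANTEE AND SAMPLING BUDGET

**Theorem 1 (one-pass generation).** *Let $\mathcal N$ be a multiscale network with $T$ rounds, $b$ bits and input law $\mu$, and let $\varepsilon\in(0,1)$. There is a coarse-to-fine generator of radius $2\cdot3^d+1$ and width*
$$s\le C\big(bT^{d+1}+\log(n/\varepsilon)\big)$$
*whose output is $\mathcal N(\widehat x)$, where $\widehat x$ has the following properties.*

1. *Consistency. For every value of the seeds, $\widehat x$ lies in the support of $\mu$.*
2. *Fidelity. $\mathrm{TV}(\mathrm{Law}(\widehat x),\mu)\le\varepsilon$.*
3. *Conditioning. Let $o(x)$ be any function of the root's history. For each value $o$, one can change only the rule that draws the top state, so that property 1 still holds and the resulting laws $\widehat\mu_o$ satisfy*
$$\mathbb E_{o}\,\mathrm{TV}\big(\widehat\mu_o,\mu(\cdot\mid o)\big)\le3\varepsilon.$$
*Here $o$ has its law under $\mu$.*

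Appendix A gives the proof. The error bound concerns the joint law of the entire field.

Conversely, a generator of constant radius can be run as a multiscale network: store each block's seed at a corner pixel, send the seeds upward, and perform the downward pass. At polylogarithmic budgets and inverse-polynomial error, the two classes therefore generate the same distributions.

## 4 RESULTS ON DARCY FLOW

### 4.1 SETUP

Let $d\ge2$ and $n\ge8$. We use a finite-volume version of the PAFM benchmark, with a permeability $K_e$ on each edge $e\in E$ between nearest-neighbor pixels. Define
$$(L_Ku)(v)=\sum_{v'\sim v}K_{vv'}\big(u(v)-u(v')\big).$$
This operator incorporates no-flux boundary conditions. Let $A,A'$ be opposite corner cubes of side $n/8$, and put $f=\mathbf 1_A-\mathbf 1_{A'}$. The pressure $p(K)$ solves
$$n^2L_Kp=f,\qquad \sum_vp(v)=0. \tag{5}$$
The *residual* of a pair $(K,\widehat p)$ is $\|n^2L_K\widehat p-f\|_\infty$.

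### 4.2 GENERATION

**Theorem 2 (local generation of Darcy pairs).** *Let the $K_e$ be independent, with arbitrary laws on $[1,\kappa]$. For $\delta,\varepsilon\in(0,1)$, put $\Lambda=\log(n\kappa/(\delta\varepsilon))$. There is a coarse-to-fine generator of pairs $(\widehat K,\widehat p)$ with the following properties.*

1. *On every seed, $\widehat K\in[1,\kappa]^E$, the residual is at most $\delta$, and $\|\widehat p-p(\widehat K)\|_\infty\le\delta$.*
2. *The output can be coupled with $(K,p(K))$ so that, with probability at least $1-\varepsilon$, all entries agree within $\delta$.*
3. *Every output entry depends on at most $C\kappa^{d+1}\Lambda^{4d+6}$ seed bits.*

The proof, in Appendix B, implements the solve as a multiscale network and applies Theorem 1. It also gives two extensions.

**Correlated priors.** Suppose $K\in[1,\kappa]^E$ is produced in fixed-point format by a multiscale network with $T_0$ rounds and $b_0$ bits. Then the theorem holds with the bound $C\Lambda(b_0+\Lambda)(T_0+\kappa\Lambda^4)^{d+1}$ in property 3. This includes U-Net diffusion priors with clipped outputs.

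**Inverse problems.** Suppose $k\ge1$ fixed sensors report pressures with independent noise, using $O(\Lambda)$ bits each. The posterior of this finite-precision model can be generated with average total variation error $3\varepsilon$, at $O(k)$ times the bit bound. The readings enter only the top draw, and every posterior sample has residual at most $\delta$.

### 4.3 COMPLETION

A *$q$-probe completion* receives $K$ and computes each value $\widehat p(v)$ by reading at most $q$ entries of $K$. The reads may be adaptive and anywhere in the domain. Shared randomness, unlimited computation and arbitrary precomputed tables are allowed.

**Theorem 3 (completion is global).** *Let the $K_e$ be independent on $[1,\kappa]$, with densities bounded by $\gamma$. If $q\le c\kappa^{-2d}n^d$, then every $q$-probe completion satisfies, for every $\delta>0$,*
$$\mathbb P\Big(\min_{a\in\mathbb R}\|\widehat p-p(K)-a\|_\infty\le\delta\Big)\le C\gamma\kappa^{2d+4}n^d\delta. \tag{6}$$
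*In particular, its residual is at most $n^{-2d}$ with probability at most $C\gamma\kappa^{2d+4}n^{-(d+1)/2}$.*

Appendix C gives the proof. The minimum over $a$ shows that the obstruction does not come from the zero-mean gauge.

### 4.4 THE SEPARATION

**Corollary 4.** *Require residual at most $n^{-2d}$. For generation, require it on every seed, together with property 2 of Theorem 2 at $\delta=\varepsilon=n^{-2d}$. For completion, require it only with probability $1/2$. As $n\to\infty$:*

| Independent edge permeabilities | Generation: bits per entry | Completion: probes $q$ |
|---|---|---|
| Bounded contrast and density | $O(\log^{4d+6}n)$ | $\Omega(n^d)$ |
| Standard log-normal | $n^{o(1)}$ | at least $n^{d-o(1)}$ |

*Proof.* The first row follows from Theorems 2 and 3. For the second, take $\ell=C\sqrt{\log n}$ such that all $|\ln K_e|\le\ell$ except with probability $\varepsilon/2$. Conditioning on this event preserves independence. The rescaled field $e^\ell K$ has bounded densities and contrast $e^{2\ell}=n^{o(1)}$. Its pressure is $e^{-\ell}p(K)$, and rescaling both fields leaves residuals unchanged. Apply Theorem 2 with tolerances $\delta e^{-\ell}$ and $\varepsilon/2$, and apply Theorem 3. □

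The second row is the finite-volume counterpart of PAFM's physically completed prior. In the first row, a logarithmic number of bits is necessary, since approximating one $K_e$ within $\delta$ with probability $1/2$ requires at least $1/(4\gamma\delta)$ output values.

## 5 LIMITATIONS AND CONCLUSION

**Limitations.** Each local rule is a table with $2^{O(s)}$ entries. For Darcy flow at bounded contrast and inverse-polynomial tolerances, this size is quasi-polynomial in $n$. We do not prove that small neural networks can represent the rules or learn them efficiently. The exponents are far from practical. The saving applies to a pixel or a small window, since writing the whole field still takes order $n^d$ operations. The lower bound requires high accuracy and independent permeabilities, so it does not cover PAFM's 64-mode data distribution. Theorem 1 gives no useful bound for computations that need order $n$ rounds, such as explicit wave propagation across the domain.

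**Conclusion.** Feedback from fine to coarse scales can be removed from any multiscale sampler, at a polynomial cost in width and with unrestricted local rules. Its law is preserved to any prescribed accuracy, and its constraints are preserved on every sample. For the Darcy models of Corollary 4, generation needs far less information per pixel than solving.

## A ONE-PASS GENERATION

### A.1 LOCAL DESCRIPTION OF HISTORIES

Assume $H\ge1$, so that $R\ge\max(T,2)$, and fix $0\le j\le H$. Then $j<J$. For a level-$j$ block $Q$, let $Q^+$ be the union of the blocks within distance one of $Q$.

Nodes above level $j$ start from zero and communicate with the lower levels only through level $j$. Induction on time gives:

> **(F)** The states above level $j$ up to time $t$ are determined by the level-$j$ states before time $t$.

Let $g$ be any array in the format of a level-$(j+1)$ history. Run only levels $0,\dots,j$ on input $x$, reading the level-$(j+1)$ states from $g$. Call the resulting level-$j$ history $\Phi^j(x,g)$. Its values at time $t$ use $g$ only before time $t$, and
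$$h^j(x)=\Phi^j\big(x,h^{j+1}(x)\big). \tag{7}$$

**Proposition 5 (locality and counting).**

*(a) The restriction $\Phi^j(x,g)|_Q$ depends only on $x$ and $g$ over $Q^+$.*

*(b) We have $h^j(x')=h^j(x)$ if and only if $\Phi^j(x',h^{j+1}(x))=h^j(x)$.*

*(c) When the input outside $Q$ is fixed, the entire history $h^j(x)$ takes at most $2^m$ values as $x_Q$ varies.*

*Proof.* (a) Trace a dependency backward from a level-$j$ node in $Q$. Each step within levels $0,\dots,j$ moves the level-$j$ ancestor by at most one index in each coordinate. A step to level $j+1$ ends the trace and stays in the same block, because $R\ge2$. There are at most $T\le R$ steps, and a block is $R$ level-$j$ nodes wide. The trace therefore stays in $Q^+$.

(b) If the level-$j$ histories agree, then so do the level-$(j+1)$ histories, by (F). Equation (7) gives the stated identity.

Conversely, assume the identity, and suppose $h^j(x')$ and $h^j(x)$ agree before time $t$. By (F), so do the level-$(j+1)$ histories. At time $t$ we obtain
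$$h^j(x')=\Phi^j(x',h^{j+1}(x'))=\Phi^j(x',h^{j+1}(x))=h^j(x).$$
Induction on $t$ proves the claim.

(c) Suppose $x$ and $x'$ agree outside $Q$, and their level-$j$ histories agree over $Q^+$. We show by induction on time that these histories agree everywhere.

If they agree before time $t$, then so do the level-$(j+1)$ histories. For a block $P$ outside $Q^+$, the region $P^+$ misses $Q$. By (a) and (7), the level-$j$ states over $P$ agree at time $t$. Over $Q^+$ they agree by assumption.

Thus $h^j(x)$ is determined by its restriction to $Q^+$. That restriction has at most $b(T+1)(3R)^d=m$ bits. □

### A.2 ONE SWEEP RESTORES THE FINER LAW

**Proposition 6 (refinement error).** *Let $1\le j\le H$, and fix the libraries below level $j$. List the level-$j$ blocks as $Q_1,\dots,Q_k$ in color order. Their libraries can be chosen so that*
$$\mathrm{TV}(\mu_jP_{Q_1}\cdots P_{Q_k},\,\mu_{j-1})\le\frac k2\sqrt{2^m/M}.$$

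*Proof.* Fix a block $Q$ and an input $z$ outside it. Partition the support of $\widetilde\nu_Q$ according to the value of $h^j(x_Q,z)$. By Proposition 5(c), this gives at most $2^m$ classes $B$.

If $x_Q\sim\nu_Q$, the updated patch has law $\sum_B\nu_Q(B)\,\widetilde\nu_Q(\cdot\mid B)$. Its total variation distance from $\widetilde\nu_Q$ is $\frac12\sum_B|\nu_Q(B)-\widetilde\nu_Q(B)|$. Over the random choice of the library, $\nu_Q(B)$ has mean $\widetilde\nu_Q(B)$ and variance at most $\widetilde\nu_Q(B)/M$. The expected distance is therefore at most
$$\frac12\sum_B\sqrt{\widetilde\nu_Q(B)/M}\le\frac12\sqrt{2^m/M}. \tag{8}$$

Now introduce the product laws
$$\pi_i=\bigotimes_{l\le i}\widetilde\nu_{Q_l}\otimes\bigotimes_{l>i}\nu_{Q_l}.$$
Then $\pi_0=\mu_j$ and $\pi_k=\mu_{j-1}$. Outside $Q_i$, the laws $\pi_{i-1}$ and $\pi_i$ coincide and do not involve the library of $Q_i$. Averaging (8) over $z$ gives
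$$\mathbb E\,\mathrm{TV}(\pi_{i-1}P_{Q_i},\pi_i)\le\tfrac12\sqrt{2^m/M}.$$
Markov kernels contract total variation, so the triangle inequality bounds the expected error of the sweep by the sum of these $k$ terms. Some choice of libraries attains that bound. □

### A.3 PROOF OF THEOREM 1

**Fidelity and consistency.** Choose the libraries level by level using Proposition 6. Since $R\ge2$, there are at most $n^d$ blocks in total. By (2),
$$\mathrm{TV}(\mathrm{Law}(x^0),\mu)\le\tfrac12n^d\sqrt{2^m/M}\le\varepsilon/2.$$
Every library patch, and every redrawn patch, consists of pixel values of positive probability. Since $\mu$ is a product law, every $x^j$ lies in its support.

**States.** The state of a level-$j$ block $Q$ consists of the index of $x^j_Q$ in the support of $\nu_Q$, together with $h^j(x^j)|_Q$ and $h^{j+1}(x^j)|_Q$. It has at most $s_0+2m$ bits. The top state is determined by $x^H$. A level-0 state contains the network's outputs on its block. If $H=0$, no further rule is needed.

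**Local rules.** During the level-$j$ sweep, $h=h^j(x^j)$ stays fixed. By (F), so does $g=h^{j+1}(x^j)$. By Proposition 5(b), the condition in (4) is
$$\Phi^j(x,g)|_P=h|_P\qquad\text{for every level-}j\text{ block }P.$$
These equations hold before the update at $Q$. By Proposition 5(a), only those with $P\subset Q^+$ involve $x_Q$, and they use data within distance two of $Q$.

Blocks of one color are at distance at least three, so their updates do not read one another and can be made simultaneously. After all colors, $x^{j-1}_Q$ depends only on states and seeds within distance $2\cdot3^d$ of $Q$.

A child $Q'$ of $Q$ takes its patch from $x^{j-1}_Q$ and its level-$j$ history from $h$. Its level-$(j-1)$ history is $\Phi^{j-1}(x^{j-1},h)|_{Q'}$, which uses only data over $Q^+$. Radius $2\cdot3^d+1$ therefore suffices.

**Seeds.** There are at most $n^d$ random draws, each among at most $2^{2^ds_0}$ values. Inverting the distribution function samples any law on $D$ values from $t$ fair bits, within total variation $D2^{-t}$ and without leaving its support. Take
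$$t=2^ds_0+\lceil\log(2n^d/\varepsilon)\rceil.$$
The total additional error is at most $\varepsilon/2$. Staying in the support also ensures that every update preserves $h$ exactly. The top block uses separate seed bits for its initial draw and its refinement. Since $R\le4T$, states and seeds have the stated width. Taking $\widehat x=x^0$ proves properties 1 and 2.

**Conditioning.** By (F), every sweep preserves the root's history, so $o(\widehat x)=o(x^H)$. Conditioning the output on $o$ therefore amounts to conditioning the top draw. If $o$ cannot occur under the generator, keep the original top rule.

Pair these conditional laws with the true marginal of $o$. The resulting joint law is within $\varepsilon$ of the generator's joint law of $(o,\widehat x)$, because the two marginals of $o$ are within $\varepsilon$. It is thus within $2\varepsilon$ of the true joint law. Since the marginals of $o$ now agree, this distance equals the average conditional distance. Implementing the conditioned top draw with fair bits adds at most $\varepsilon$. This proves property 3. □

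## B THE DARCY SOLVE AS A MULTISCALE NETWORK

Norms and inner products are unnormalized sums. We write $\nabla_eu$ for the difference of $u$ across an oriented edge, $L$ for $L_K$ with $K\equiv1$, and $L^+$ for its inverse on zero-mean functions. We use the discrete Poincaré inequality: on a box with sides at most $l$, we have $\|u-\bar u\|_2\le Cl\|\nabla u\|_2$, where $\bar u$ is the mean on the box.

### B.1 A MULTILEVEL PRECONDITIONER

For $0\le j\le J$ and $z\in\{0,\dots,n/2^j\}^d$, define hat functions on $[0,n]^d$ and an operator on pixel functions by
$$\phi_{j,z}(y)=\prod_{i=1}^d(1-|2^{-j}y_i-z_i|)_+,\qquad \mathcal Br=\sum_{j,z}2^{j(2-d)}\langle r,\phi_{j,z}\rangle\phi_{j,z}.$$
The next bound is a standard estimate for this preconditioner (Bramble et al., 1990). We include a proof for our boundary conditions.

**Proposition 7 (spectral bounds).** *For every zero-mean $r$,*
$$cJ^{-1}\langle r,L^+r\rangle\le\langle r,\mathcal Br\rangle\le CJ\langle r,L^+r\rangle.$$

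*Proof.* Put $u=L^+r$, so that $\langle r,L^+r\rangle=\|\nabla u\|_2^2$. We have $\langle r,\phi_{j,z}\rangle=\langle\nabla u,\nabla\phi_{j,z}\rangle$ and $\|\nabla\phi_{j,z}\|_2^2\le C2^{j(d-2)}$. At each level, the supports of these gradients have bounded overlap. By Cauchy–Schwarz, each level contributes at most $C\|\nabla u\|_2^2$. This gives the upper bound.

For the lower bound, let $\bar u_{j,z}$ be the mean of $u$ over the level-$j$ node with index $\min(z,n/2^j-1)$, where the minimum is coordinatewise. Put $u_j=\sum_z\bar u_{j,z}\phi_{j,z}$. Then $u_0=u$ on the pixels, and $u_J$ is constant. The hat spaces are nested, so
$$u_j-u_{j+1}=\sum_za_{j,z}\phi_{j,z},\qquad a_{j,z}=\bar u_{j,z}-u_{j+1}(2^jz).$$
The subtracted value is a convex combination of means over nearby level-$(j+1)$ nodes. Apply Poincaré's inequality on a box of side at most $C2^j$ containing all the nodes involved, and sum using bounded overlap. This gives
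$$\sum_z2^{j(d-2)}a_{j,z}^2\le C\|\nabla u\|_2^2.$$
Consequently,
$$\|\nabla u\|_2^2=\langle r,u\rangle=\sum_{j<J,\,z}a_{j,z}\langle r,\phi_{j,z}\rangle\le C\sqrt J\,\|\nabla u\|_2\,\langle r,\mathcal Br\rangle^{1/2}.\qquad\square$$

### B.2 FINITE-PRECISION IMPLEMENTATION

**Proposition 8 (a solver network).** *Suppose each pixel holds the permeabilities of its edges in the positive coordinate directions, and that these are multiples of $2^{-\beta}$ in $[1,\kappa]$. A network with $T\le C\kappa\Lambda^4$ and $b\le C(\beta+\Lambda)$ outputs $K$ and a field $\widehat p$ whose residual and sup-norm error are both at most $\delta$, for every such input.*

*Proof.* Let $\Pi$ subtract the mean, and write $|u|_K^2=\langle u,L_Ku\rangle$. On zero-mean functions, $\Pi\mathcal BL_K$ is self-adjoint for the corresponding inner product. Its Rayleigh quotient is $\langle r,\mathcal Br\rangle/\langle r,L_K^+r\rangle$, with $r=L_Ku$. Since $\kappa^{-1}L^+\preceq L_K^+\preceq L^+$, Proposition 7 places its spectrum in $[c/J,\,C\kappa J]$.

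Choose a power of two $\omega$ between $1/(2C\kappa J)$ and $1/(C\kappa J)$. Starting from $p_0=0$, iterate
$$p_{t+1}=\operatorname{round}\Big[\Pi\big(p_t+\omega\mathcal B(n^{-2}f-L_Kp_t)\big)\Big],$$
rounding to multiples of $2^{-\beta'}$. With $p=p(K)$,
$$|p_{t+1}-p|_K\le\Big(1-\frac{c}{\kappa J^2}\Big)|p_t-p|_K+C\sqrt{\kappa n^d}\,2^{-\beta'}.$$
Poincaré's inequality gives $|p|_K\le n^C$. Summing along paths gives $\|p_t-p\|_\infty\le dn|p_t-p|_K+2^{-\beta'}$. The residual is at most $4d\kappa n^2\|p_t-p\|_\infty$. Hence $\beta'=\lceil C\Lambda\rceil$ and $C\kappa J^2\Lambda$ iterations suffice, and all iterates are bounded by $(n\kappa)^C$.

It remains to implement one iteration. Applying $L_K$ is local, and applying $\Pi$ takes one upward sum and one broadcast. On a level-$j$ node, each level-$j$ hat is a multilinear polynomial. We can therefore apply $\mathcal B$ in three stages.

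1. Sum the $2^d$ moments $\sum_vr(v)v^\alpha$, for $\alpha\in\{0,1\}^d$, up the pyramid.
2. Exchange moments between neighbors of the same level. Each node then knows the polynomial that its level contributes on its own cube.
3. Pass these polynomials downward, adding their coefficients, and evaluate at the pixels.

An iteration takes $O(J)$ rounds and $O(1)$ numbers per node. All operations before the final rounding are exact on dyadic rationals of $O(\beta+\Lambda)$ bits. Since $J\le\Lambda$, the stated bounds follow. □

### B.3 PROOF OF THEOREM 2

For $K,K'\in[1,\kappa]^E$, subtract their equations and test against $p(K)-p(K')$. This yields
$$\|\nabla(p(K)-p(K'))\|_2\le\|K-K'\|_\infty\|\nabla p(K')\|_2,$$
and hence $\|p(K)-p(K')\|_\infty\le n^C\|K-K'\|_\infty$.

Round each $K_e$ down to $\beta=\lceil C\Lambda\rceil$ fractional bits. The pixel inputs remain independent, and both fields change by at most $\delta/2$. Apply Proposition 8 with tolerance $\delta/2$, and then Theorem 1. Consistency gives property 1, and fidelity gives property 2. By (1), each entry depends on at most
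$$C\Lambda\cdot\Lambda(\kappa\Lambda^4)^{d+1}=C\kappa^{d+1}\Lambda^{4d+6}$$
seed bits. □

For a correlated prior, run its network before the solver. The composition has $T\le T_0+C\kappa\Lambda^4$ and $b\le C(b_0+\Lambda)$.

For an inverse problem, include the sensor noise in the pixel inputs and send the readings to the root. This adds $O(J)$ rounds and $O(k\Lambda)$ bits. Property 3 of Theorem 1 then applies.

## C THE COST OF COMPLETION

### C.1 A UNIT CURRENT CANNOT CONCENTRATE ON FEW EDGES

The edge-isoperimetric inequality for the grid (Bollobás & Leader, 1991) has the following standard consequence. If $g$ vanishes on at least half of $V$, then $\|g\|_{d/(d-1)}\le C\|\nabla g\|_1$. For such $g$, Poincaré's inequality also gives $\|g\|_2\le Cn\|\nabla g\|_2$. Applying the first inequality to $g^2$ yields
$$\|g\|_{2d/(d-1)}^2\le C\|g\|_2\|\nabla g\|_2\le Cn\|\nabla g\|_2^2. \tag{9}$$

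**Proposition 9 (spreading of current).** *Suppose all $K_e\ge1$ and $L_KG=\mathbf 1_v-\mathbf 1_{v'}$. For every $S\subset E$,*
$$\sum_{e\in S}|\nabla_eG|\le C\big(n|S|^{1/d}\big)^{1/2}.$$

*Proof.* Assume $S$ is nonempty, and subtract a median from $G$. It suffices to treat $G_+$, because $G_-$ is symmetric. Write
$$G_+=\sum_{t\in2^{\mathbb Z}}g_t,\qquad g_t=\min\big((G-t)_+,t\big).$$
Each $g_t$ is a nondecreasing 1-Lipschitz function of $G$. Thus
$$\|\nabla g_t\|_2^2\le\langle g_t,L_KG\rangle=g_t(v)-g_t(v')\le t.$$
Since $g_t=t$ on $\{G>2t\}$, inequality (9) gives $t^2|\{G>2t\}|^{(d-1)/d}\le Cnt$. Using this with $t/2$ in place of $t$, we find that $\nabla g_t$ is supported on at most $C(n/t)^{d/(d-1)}$ edges. By Cauchy–Schwarz,
$$\sum_{e\in S}|\nabla_eg_t|\le C\Big(t\min\big\{|S|,(n/t)^{d/(d-1)}\big\}\Big)^{1/2}.$$
These bounds decay geometrically on both sides of $t_*=n|S|^{-(d-1)/d}$. Their sum is at most $C(t_*|S|)^{1/2}$, as claimed. □

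### C.2 PROOF OF THEOREM 3

Fix the completion's random coins. Choose $v\in A$ and $v'\in A'$ uniformly and independently of $K$, and put
$$G=L_K^+(\mathbf 1_v-\mathbf 1_{v'}),\qquad F=p(v)-p(v'),\qquad\lambda=8^{-d}n^{d-2}.$$
Equation (5) and differentiation of $L_K^+$ give
$$p=\lambda\,\mathbb E_{v,v'}G,\qquad \frac{\partial F}{\partial K_e}=-\nabla_eG\,\nabla_ep. \tag{10}$$

**Many influential edges are unread.** Fix $K$. At least $3n/4$ disjoint cuts perpendicular to the first axis separate $A$ from $A'$. Each carries flux $\lambda$, so $\|\nabla p\|_1\ge3n\lambda/(4\kappa)$. Let
$$E_1=\Big\{e:|\nabla_ep|\ge\frac{\lambda n^{1-d}}{4d\kappa}\Big\}.$$
Since $|E|\le dn^d$, the edges in $E_1$ contribute at least $n\lambda/(2\kappa)$ to $\|\nabla p\|_1$. By (10),
$$\mathbb E_{v,v'}\sum_{e\in E_1}|\nabla_eG|\ge\frac n{2\kappa}.$$

Remove from $E_1$ the edges with $|\nabla_eG|<n^{1-d}/(6d\kappa)$. They contribute at most $n/(6\kappa)$. Also remove the at most $2q$ edges read in computing $\widehat p(v)$ and $\widehat p(v')$. By Proposition 9 and the assumption on $q$, these also contribute at most $n/(6\kappa)$.

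Call the remaining set $U$. Its average contribution is at least $n/(6\kappa)$. Proposition 9 and Jensen's inequality give, for every $K$,
$$\mathbb E_{v,v'}|U|\ge c\kappa^{-2d}n^d. \tag{11}$$
By (10), every $e\in U$ satisfies $|\partial F/\partial K_e|\ge c\kappa^{-2}n^{-d}$.

**One unread influential edge prevents accuracy.** Fix $v,v',e$ and all permeabilities except $K_e$. For $u=p$ or $u=G$,
$$\frac{\partial(\nabla_eu)}{\partial K_e}=-\mathcal R_e\nabla_eu,$$
where $\mathcal R_e\in[0,1/K_e]$ is the effective resistance across $e$. As $K_e$ ranges over $[1,\kappa]$, each gradient therefore keeps its sign and changes by a factor of at most $\kappa$. So if $e\in U$ for some value of $K_e$, then $F$ is monotone on the whole interval, with slope of magnitude at least $c\kappa^{-4}n^{-d}$.

In that case $e$ is unread for one value of $K_e$. Both computations then follow the same course for every value, so $\widehat p(v)-\widehat p(v')$ does not depend on $K_e$.

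Let $\mathcal S$ be the event in (6). On $\mathcal S$, the quantity $F$ is within $2\delta$ of this fixed answer. This confines $K_e$ to an interval of length at most $C\kappa^4n^d\delta$. Independence and the density bound give
$$\mathbb P(\mathcal S,\ e\in U)\le C\gamma\kappa^4n^d\delta.$$
Summing over edges and using (11),
$$c\kappa^{-2d}n^d\,\mathbb P(\mathcal S)\le\mathbb E\big[\mathbf 1_{\mathcal S}|U|\big]\le C\gamma\kappa^4n^{2d}\delta.$$
Averaging over the coins proves (6).

**From residual to error.** Suppose the residual is at most $\eta$, and put $u=\widehat p-p$. Then
$$\|\nabla u\|_2^2\le\langle u-\bar u,L_Ku\rangle\le Cn^{d/2-1}\eta\,\|\nabla u\|_2.$$
Summing along a path of length at most $dn$ and using Cauchy–Schwarz bounds the oscillation of $u$ by $Cn^{(d-1)/2}\eta$. Taking $\eta=n^{-2d}$ and applying (6) gives the final assertion. □
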